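# Losing the $k$: Tight Separation Bounds for One-Shot Federated Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far apart cluster means must be for federated clustering with one round of communication. Suppose each device sees at most $k'$ clusters and holds at least a $1/m_0$ fraction of each. Dennis, Li and Smith (2021) require separation of order $k'\sqrt{m_0}$ between clusters that share a device, and $\sqrt{k'm_0}$ between the others. Given a bound on the noise, we lower both requirements to $\sqrt{m_0}$, with the same misclassification rate and message size, for clusters of arbitrary sizes. No one-shot protocol with short messages can lower the first requirement further. Without a bound on the noise, we obtain $\sqrt{k'm_0}$ and $\sqrt{m_0}$, together with exact recovery under the usual proximity condition, and we show that both orders are then necessary. Our main tool is a clustering method that rounds an equilibrium of a zero-sum game in which points vote for larger clusters.

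## 1. Introduction

In federated clustering, data are spread over many devices, and a server must group them while communicating little. A *one-shot* protocol uses one upload and one download per device.

Dennis, Li and Smith (2021) analyzed such a protocol, $k$-FED, in the deterministic framework of Kumar and Kannan (2010). Their main theorem has two conclusions. If the means are separated with constant $c$, at most an $O(1/c^2)$ fraction of the points is misclassified. If a proximity condition also holds, recovery is exact. The required separation depends on whether a pair of clusters is *active*, meaning that some device holds points of both, or *inactive*. In both cases it grows with $k'$, the number of clusters per device, and with $m_0$, which measures how finely a cluster is split across devices.

We show that the two conclusions have different thresholds. Approximate recovery needs no dependence on the number of clusters once the noise level is known. Exact recovery needs a factor $\sqrt{k'}$ for active pairs, and so does approximate recovery at an unknown noise level. The table omits absolute constants and uses the units of Definition 2.

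| | Noise level | Active | Inactive | Fraction misclassified | Exact under proximity |
|---|---|---|---|---|---|
| Dennis et al. | unknown | $ck'\sqrt{m_0}$ | $\sqrt{k'm_0}$ | $1/c^2$ | yes |
| **Theorem 2** | known | $c\sqrt{m_0}$ | $\sqrt{m_0}$ | $1/c^2$ | impossible in general |
| Theorem 3 | unknown | $c\sqrt{k'm_0}$ | $\sqrt{m_0}$ | $1/c^2$ of each cluster | yes |
| Theorem 4 | known | $m_0$ | $\beta\le 5\sqrt{m_0}$ | $1/\beta^2$ | impossible in general |

**Contributions.** Our main theorem removes $k'$ from both separation requirements. It rests on a centralized algorithm that removes the factor $\sqrt k$ from the condition of Awasthi and Sheffet (2012), for overall error and known noise level. We also improve both requirements by $\sqrt{k'}$ using only the inputs of $k$-FED, and we show that inactive pairs can have constant separation. Lower bounds show that the active requirement and error rate of Theorem 2, and both requirements of Theorem 3, have optimal order.

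## 2. Background and Related Work

**Centralized Clustering.** Kumar and Kannan (2010) measure noise by a spectral norm and need separation of order $k$. Awasthi and Sheffet (2012) reduce this to $\sqrt k$. For clusters of comparable size, projection followed by $k$-means already has small overall error at constant separation, by a standard Frobenius norm argument. That argument loses the ratio of the largest cluster size to the average size, which can be close to $k$.

Diakonikolas, Kane, Lee and Pittas (2023) obtain optimal separation for nearly uniform mixtures with bounded covariances, using a separate noise level for each component. For general weights, their separation depends on the smallest weight, and without further assumptions they recover only a refinement of the target. They also give ambiguous instances similar in spirit to those of Theorem 5.

Our method uses doubly stochastic matrices, as does the relaxation of Peng and Wei (2007). Its equilibrium notion comes from maximal lotteries (Fishburn, 1984) and popular mixed matchings (Kavitha, Mestre and Nasre, 2011). Its rounding is a greedy ball selection in the style of Charikar et al. (2001).

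**Parallel and Distributed Clustering.** Distributed coreset methods approximate the clustering cost with little communication (Balcan, Ehrlich and Liang, 2013). A near-optimal cost does not by itself identify the target labels under a spectral noise bound. Price and Xun (2024) prove a lower bound for mergeable summaries for PCA by hiding a common Gaussian vector in each player's input. Theorem 6 adapts their construction and information argument to the recovery of labels.

**Federated Clustering.** Work after $k$-FED has treated cost approximation with unlearning (Pan et al., 2022), multi-round methods for mixture models (Scott et al., 2025; Vardhan et al., 2025), and unknown cluster counts (Goyal et al., 2026). We know of no earlier improvement to the separation requirements of Dennis et al. in their deterministic one-shot model.

## 3. Pop-FED: Preliminaries and Main Results

Section 3.1 gives the centralized algorithm, Section 3.2 the federated protocols, and Section 3.3 the lower bounds. Proofs are in Appendix A.

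### 3.1 Centralized Clustering

**Notation.** The rows $A_i$ of $A\in\mathbb R^{n\times d}$ are the data. For a set $S$ of indices, $\mu(S)$ is the mean of its points and
$$\Sigma(S)=\sum_{i\in S}(A_i-\mu(S))(A_i-\mu(S))^\top .$$
The target clustering is $\mathcal T=(T_1,\dots,T_k)$, with $n_r=|T_r|$ and $\mu_r=\mu(T_r)$. The matrix $C$ has rows $C_i=\mu_r$ for $i\in T_r$. Norms are Euclidean or spectral. A *noise level* is any positive $\sigma\ge\|A-C\|$, and we put
$$\delta_r=\sigma/\sqrt{n_r}.$$

Let $\mathcal U,\mathcal P$ be families of disjoint subsets of a set $I$. The number of misclassified points, $\operatorname{err}(\mathcal U,\mathcal P)$, is $|I|$ minus the largest total overlap of a partial matching between them. It satisfies the triangle inequality. All constants in $O(\cdot)$ are absolute.

A *kernel* on $I$ is a symmetric doubly stochastic matrix $X$. Its row $X_i$ is a fractional version of the cluster of point $i$. We also record the size that $i$ claims for this cluster.

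**Definition 1.** A *sized kernel* is a tuple $x=(X^{[1]},\dots,X^{[|I|]})$ of nonnegative matrices whose sum $X$ is a kernel, such that
$$X^{[m]}_{ij}\le \frac{p_{im}}m\quad\text{for all }i,j,m,\qquad\text{where } p_{im}=\sum_j X^{[m]}_{ij}.$$
The *vote* for $x$ against another sized kernel $x'$ is
$$g(x,x')=\sum_i\sum_{m,m'}p_{im}\,p'_{im'}\,\frac{m-m'}{\max(m,m')}.$$

A partition $\mathcal P$ gives a sized kernel $x^{\mathcal P}$ with sum $X^{\mathcal P}$: set $X^{[m]}_{ij}=1/m$ when $i,j$ lie in a common part of size $m$, and $0$ otherwise.

Given points $B_i$ and radii $\rho_i\ge0$, the *cost* of a kernel is
$$\Phi(X)=\min\Big\{\Big\|\sum_{i,j}X_{ij}\,y_{ij}y_{ij}^\top\Big\| \;:\; \|y_{ij}-(B_i-B_j)\|\le\rho_i+\rho_j\Big\}.$$
Except in Theorem 4, the radii are zero, so $y_{ij}=B_i-B_j$.

Finally, GREEDY takes a weighted set and a family of subsets covering it. It repeatedly picks the member whose uncovered elements have the largest weight, and outputs those elements as a part.

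> **Algorithm 1: POPULAR$(B,\sigma,\rho)$**
> 1. Let $\mathcal F$ be the set of sized kernels with $\Phi(X)\le2\sigma^2$. Find $x\in\mathcal F$ such that $g(x,x')\ge-1/24$ for all $x'\in\mathcal F$.
> 2. Return the partition that GREEDY produces, with unit weights, from the sets $\{i:\operatorname{TV}(X_i,X_j)\le1/3\}$, $j\in I$. Here TV is total variation distance.

The cost $\Phi$ is convex: when mixing two kernels, average their vectors $y_{ij}$ with the corresponding entry weights and apply Jensen's inequality. It vanishes at the identity. Thus $\mathcal F$ is nonempty, compact and convex. Since $g$ is bilinear and antisymmetric, the minimax theorem gives $\max_x\min_{x'}g(x,x')=0$.

Step 1 therefore maximizes a concave function to constant accuracy, and each evaluation is a convex program. The ellipsoid method does this in polynomial time. A small numerical violation of the cost constraint is repaired by mixing with the identity.

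**Theorem 1.** *If $\|\mu_r-\mu_s\|\ge c(\delta_r+\delta_s)$ for all $r\ne s$, then POPULAR$(A,\sigma,0)$ misclassifies $O(n/c^2)$ points.*

The reason is as follows. A feasible kernel puts little weight across target clusters, so few points can claim a cluster much larger than their true one. As $x$ essentially does not lose the vote against the target, few points can claim a much smaller one either.

### 3.2 Pop-FED: Method and Main Result

**Notation.** Device $z$ holds $n^z$ rows, forming a matrix $A^z$. Its *piece* of $T_r$ is $T^z_r$, of size $n_r^z$. It has $k^z\le k'$ nonempty pieces. As in Dennis et al., every nonempty piece satisfies $n^z_r\ge n_r/m_0$. The matrix $C^z$ replaces each local row by the mean of its piece, and $\sigma_z=\|A^z-C^z\|$.

**Definition 2.** An instance is *$(\alpha,\beta)$-separated at noise level $\sigma$* if $\|\mu_r-\mu_s\|$ is at least $\alpha(\delta_r+\delta_s)$ for each active pair and at least $\beta(\delta_r+\delta_s)$ for each inactive pair.

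The hypotheses of Dennis et al. imply $(ck'\sqrt{m_0},\,5\sqrt{k'm_0})$-separation at $\sigma=\|A-C\|$. Here we read their $n_{\min}$ as a lower bound on the cluster sizes, which is how their proof uses it.

**Method Description.** Each device reports means and sizes. The server merges the reports, allowing more distance for those based on fewer points.

> **Algorithm 2: Pop-FED** (inputs $\sigma,k',k$)
> 1. Device $z$ runs POPULAR$(A^z,\sigma,0)$. It reports $(\mu(U),|U|)$ for its $k'$ largest parts $U$.
> 2. The server gives report $U$ weight $|U|$. It runs GREEDY on the sets $N(V)=\{U:\|\mu(U)-\mu(V)\|\le3\sigma/\sqrt{|U|}\}$, where $V$ ranges over the reports.
> 3. The $k$ heaviest groups receive distinct labels, which are sent back to the devices. All other points are labelled arbitrarily.

**Theorem 2 (Main theorem).** *Let $c\ge5$, and suppose the instance is $(c\sqrt{m_0},\,5\sqrt{m_0})$-separated at noise level $\sigma$. Then Pop-FED misclassifies $O(n/c^2)$ points. If $o$ arbitrary extra points are placed on the devices, it misclassifies $O(n/c^2+o)$ points.*

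Pop-FED needs $\sigma$, whereas $k$-FED needs the exact counts $k^z$. Our second protocol uses only the inputs of $k$-FED and follows its outline. It trims each local cluster before averaging, an idea from robust mean estimation (see Steinhardt, Charikar and Valiant, 2018). It also rescales the distances at the server.

For a nonnegative matrix $W$, write $L(W)=\sum_{i,j}W_{ij}(A_i-A_j)(A_i-A_j)^\top$. The procedure TRIM$(U,\epsilon)$ minimizes $\|L(W)\|$ over $W\in[0,1/|U|]^{U\times U}$ with $\sum_{i,j}W_{ij}\ge(1-2\epsilon)|U|$. It returns the indices of the rows with sum at least $2/3$. We treat this semidefinite program, like the SVD, as solved exactly.

> **Algorithm 3: Trim-FED** (inputs $k^z,k$)
> 1. Device $z$ projects its data onto the top $k^z$ singular vectors. It obtains $k^z$ centers from a 10-approximation algorithm for $k$-means.
> 2. For $t=0,\dots,\lceil\log_2n^z\rceil$, it assigns each point to its nearest center, forming sets $U_r$. It then moves center $r$ to the mean of $S_r=\mathrm{TRIM}(U_r,\epsilon_t)$, where $\epsilon_t=2^{-14-t}$.
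> 3. It reports the pairs $(\mu(S_r),|S_r|)$ from iteration $t=0$.
> 4. The server uses $\operatorname{dist}(S,S')=\|\mu(S)-\mu(S')\|/(|S|^{-1/2}+|S'|^{-1/2})$. It selects $k$ reports by farthest-first traversal and labels each report by the nearest selected one.
> 5. Each final set $U_r$ takes the label of its report.

**Definition 3.** The *local proximity condition* asks the following for every $i\in T^z_r$ and every other nonempty piece $T^z_s$. The projection of $A_i$ onto the line through $\mu(T_r^z)$ and $\mu(T_s^z)$ is closer to the former by at least $\sigma_z(1/\sqrt{n^z_r}+1/\sqrt{n^z_s})$.

This is the condition used by Dennis et al.

**Theorem 3.** *Let $c\ge1000$, and suppose the instance is $(c\sqrt{k'm_0},\,5\sqrt{m_0})$-separated at some noise level. Up to relabelling, Trim-FED returns clusters $T'_r$ with $|T'_r\triangle T_r|\le16n_r/c^2$ for every $r$. Under the local proximity condition, $T_r'=T_r$ for every $r$.*

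Consider the heterogeneous regime $k'\le\sqrt k$ with $m_0$ bounded. There $k$-FED needs separations of order $(\sqrt k,k^{1/4})$. Theorem 3 needs $(k^{1/4},1)$, and Theorem 2 needs $(1,1)$.

Running POPULAR at the server as well frees the inactive requirement from $m_0$.

**Theorem 4.** *Let $c\ge5$ and $1\le\beta\le5\sqrt{m_0}$, and suppose the instance is $(c\sqrt{m_0},\beta)$-separated at noise level $\sigma$. Given $\sigma$, $\beta/\sqrt{m_0}$ and the reports of Pop-FED, the server can label the reports in polynomial time so that $O\big(\beta^{-2}(1+m_0/c^2)\big)n$ points are misclassified.*

The last row of the table is the case $c=5\sqrt{m_0}$.

**Practical considerations.** All three protocols upload $O(k'd)$ numbers and download at most $k'$ labels per device, and devices never coordinate. The means in Pop-FED may be rounded to within $0.05\sigma/\sqrt{|U|}$. The running times are polynomial, but much larger than that of $k$-FED, and we have not optimized constants.

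### 3.3 Lower Bounds

The first bound holds even with unlimited communication.

**Theorem 5.** *Let $m_0$ be a positive integer, and consider $(\alpha,\beta)$-separated instances in either of two regimes:*

- *(A) $k'\ge41$ and $\alpha=\beta=\frac14\sqrt{k'm_0}$;*
- *(I) $k'=1$, $m_0\ge2$, $\alpha$ arbitrary and $\beta=\frac14\sqrt{m_0}$.*

*Take any randomized algorithm that sees all the data, their placement, $k$ and every $k^z$. In each regime:*

*(a) If it is not given $\sigma$, it misclassifies at least $n/5$ points in expectation on some instance.*

*(b) Even given $\sigma$, it fails to recover $\mathcal T$ exactly with probability at least $1/2$ on some instance satisfying the local proximity condition.*

These instances have $k=\Theta(k'm_0)$. So Theorem 3 is optimal among conditions stated in terms of $k'$ and $m_0$. With $m_0=1$, part (a) uses a single device and shows that centralized clustering at an unknown noise level needs separation $\Omega(\sqrt k)$. The benefit of heterogeneity is thus a gap between the problems themselves. The proof of (b) also shows that the rate $1/c^2$ in Theorems 1 and 2 is optimal.

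The second bound shows that the factor $\sqrt{m_0}$ in Theorem 2 is the price of short one-shot messages.

**Theorem 6.** *Let $m_0\ge2$ be an integer and $d=m_0N$, where $N$ is a sufficiently large power of two. Consider a randomized one-shot protocol with uploads of $b\le d^2/(100m_0^3)$ bits and unrestricted downloads. There is an instance in $\mathbb R^d$ with $k=k'=2$, known $\sigma$ and active separation $\frac15\sqrt{m_0}$ on which it misclassifies at least $n/5$ points in expectation.*

On these instances the rounded messages of Pop-FED have $O(d\log d)$ bits. With the data pooled, Theorem 1 would misclassify only $O(n/m_0)$ points.

## 4. Application: Mixtures of Gaussians

For mixture models, a bound on the component variances supplies the noise level.

**Corollary 7.** *Let $n\ge d$, $c\ge5$ and $w_r=n_r/n$. Suppose the points are independent, and those of $T_r$ are Gaussian with mean $\mu^*_r$ and covariance at most $\sigma_{\max}^2I$. Assume*
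$$\|\mu_r^*-\mu_s^*\|\ge8\kappa\sqrt{m_0}\,\sigma_{\max}\big(w_r^{-1/2}+w_s^{-1/2}\big),$$
*with $\kappa=c+1$ for active pairs and $\kappa=6$ for inactive pairs. With probability at least $1-e^{-n}$, Pop-FED with $\sigma=8\sigma_{\max}\sqrt n$ misclassifies $O(n/c^2)$ points.*

The Gaussian theorem of Dennis et al. concerns exact recovery. It has extra factors $\sqrt k$ and $k^{1/4}$ and polylogarithmic terms, and it uses the smallest weight for every pair.

## 5. Conclusion

At a known noise level, approximate one-shot clustering needs no separation that grows with the number of clusters. At an unknown noise level, or for exact recovery, the thresholds are $\sqrt{k'm_0}$ and $\sqrt{m_0}$. We leave open whether, at a known noise level, active separation $O(\sqrt{m_0})$ and inactive separation $O(1)$ suffice together. Theorems 2 and 4 achieve them separately. A fast implementation of POPULAR would also be valuable.

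## A. Proofs

### A.1 Proving Theorem 2 (Main Theorem)

We start with three preliminary lemmas. Write $E=A-C$. Part (a) of the first is due to Kumar and Kannan.

**Lemma 1.**

*(a) If $\emptyset\neq S\subseteq T_r$, then $\|\mu(S)-\mu_r\|\le\sigma/\sqrt{|S|}$.*

*(b) For any data, if $\emptyset\ne S\subseteq U$ and $|U\setminus S|\le\eta|S|$, then $\|\mu(S)-\mu(U)\|^2\le\eta\|\Sigma(U)\|/|U|$.*

*(c) $\sigma_z\le\sigma$ for every $z$.*

*Proof.* For (a), multiply $E^\top$ by $\mathbf 1_S/|S|$. For (b), multiply the transposed centered data matrix of $U$ by $\mathbf 1_S/|S|-\mathbf 1_U/|U|$. This vector has squared norm $1/|S|-1/|U|\le\eta/|U|$. For (c), let $\Pi$ be the orthogonal projection that averages within the pieces of device $z$. Then $A^z-C^z=(I-\Pi)E^z$, where $E^z$ consists of rows of $E$. ∎

**Lemma 2.** *Let $W$ be a nonnegative matrix. If $\sum_j\min(W_{ij},W_{i'j})\ge1/3$ for all $i,i'\in S$, then $\Sigma(S)\preceq6L(W)$.*

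*Proof.* Fix a vector $v$. Put $f_i=\langle A_i,v\rangle$ and $q_i=\sum_jW_{ij}(f_i-f_j)^2$. For $i,i'\in S$,
$$\tfrac13(f_i-f_{i'})^2\le\sum_j\min(W_{ij},W_{i'j})\big(2(f_i-f_j)^2+2(f_{i'}-f_j)^2\big)\le2q_i+2q_{i'}.$$
Hence $v^\top\Sigma(S)v=\frac1{2|S|}\sum_{i,i'\in S}(f_i-f_{i'})^2\le6\sum_{i\in S}q_i\le6v^\top L(W)v$. ∎

**Lemma 3.** *Run GREEDY with weights $w$. Let $G_1,G_2,\dots$ be disjoint nonempty sets, each contained in a member of the family, and suppose no member meets two of them. Let $R$ be the complement of their union. Then there are distinct output parts $U_r$ with $\sum_rw(G_r\setminus U_r)\le w(R)$.*

*Proof.* Let $U_r$ be the first output part that meets $G_r$. These parts are distinct. When $U_r$ was chosen, all of $G_r$ was uncovered, so $w(U_r)\ge w(G_r)$. Thus $w(G_r\setminus U_r)\le w(U_r\setminus G_r)$. The sets $U_r\setminus G_r$ are disjoint subsets of $R$. ∎

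The rest of the argument has four steps.

1. If the chosen kernel rarely crosses a feasible partition, its rounding is close to that partition (Lemma 4).
2. Under separation, every feasible kernel rarely crosses the target (Lemma 5).
3. Most points therefore lie in reports whose means are close to the target means (Lemma 6).
4. The server groups most of these reports correctly.

**Lemma 4.** *Let $\mathcal P$ be a partition with $x^{\mathcal P}\in\mathcal F$, and let $X$ be the kernel chosen by POPULAR. Let $\chi$ be the sum of $X_{ij}$ over ordered pairs in different parts of $\mathcal P$. The output $\mathcal U$ satisfies $\operatorname{err}(\mathcal U,\mathcal P)\le48\chi$.*

*Proof.* Let $P(i)$ be the part containing $i$, and $N_i=|P(i)|$. Row $i$ of $X^{[m]}$ has weight at most $p_{im}N_i/m$ inside $P(i)$. Therefore
$$\sum_i\sum_{m>N_i}p_{im}(1-N_i/m)\le\chi .$$
The left side is the sum of the positive terms of $g(x,x^{\mathcal P})$. Since $g(x,x^{\mathcal P})\ge-1/24$, the negative terms satisfy
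$$\sum_i\sum_{m<N_i}p_{im}(1-m/N_i)\le\chi+\tfrac1{24}.\tag{1}$$

As $\sum_mp_{im}=1$, we have
$$\operatorname{TV}(X_i,X_i^{\mathcal P})\le\sum_m\sum_j\big(X^{[m]}_{ij}-p_{im}X^{\mathcal P}_{ij}\big)_+ .$$
Summed over $i$, the terms with $j\notin P(i)$ total $\chi$. A term with $j\in P(i)$ is at most $X^{[m]}_{ij}(1-m/N_i)_+$, because $p_{im}\ge mX^{[m]}_{ij}$. By (1),
$$\sum_i\operatorname{TV}(X_i,X_i^{\mathcal P})\le2\chi+\tfrac1{24}.$$

Call $i$ *good* if its term in this sum is below $1/6$. At most $12\chi+1/4$ points are not good. Good rows from the same part are at distance below $1/3$. Good rows from different parts are at distance above $2/3$, so no ball in step 2 contains both. Lemma 3, applied to the good points of each part, gives $\operatorname{err}(\mathcal U,\mathcal P)\le24\chi+1/2$. The error is an integer, so it is at most $48\chi$. ∎

The next lemma is stated in the generality needed for Theorem 4.

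**Lemma 5.** *Run POPULAR$(B,\sigma,\rho)$ on $I$. Let $G\subseteq I$ be the disjoint union of sets $G_r$, and let $\nu_r$ be positive integers. Assume:*

- *for $i\in G_r$ we have $\|B_i-\mu_r-F_i\|\le\rho_i$, where $F$ is a matrix with $\|F\|\le\sigma$;*
- *for $i\in G_r$, $j\in G_s$ and $r\ne s$, we have $\|\mu_r-\mu_s\|\ge\max\{c\sigma/\sqrt{\min(\nu_r,\nu_s)},\ 4(\rho_i+\rho_j)\}$.*

*Then the output has error $O\big(\sum_r\nu_r/c^2+|I\setminus G|\big)$ with respect to $(G_r)_r$.*

*Proof.* Let $\mathcal P$ consist of the sets $G_r$ and the singletons outside $G$. Take $y_{ij}=F_i-F_j$ within each $G_r$, and $y_{ii}=0$ for the singletons. Then $\sum X^{\mathcal P}_{ij}y_{ij}y_{ij}^\top\preceq2F^\top F$, so $x^{\mathcal P}\in\mathcal F$.

Now let $X$ be the chosen kernel, and let $y_{ij}$ attain $\Phi(X)$. For $i,j\in G$ put $u_{ij}=y_{ij}-(F_i-F_j)$. Since $X$ is doubly stochastic, $\sum_{i,j\in G}X_{ij}\langle F_i-F_j,v\rangle^2\le4\sigma^2$ for each unit vector $v$. Hence
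$$\sum_{i,j\in G}X_{ij}\langle u_{ij},v\rangle^2\le2\cdot2\sigma^2+2\cdot4\sigma^2=12\sigma^2 .$$
For each integer $t\ge1$, let $P_t$ project onto the span of $\{\mu_r:\nu_r\ge t\}$. Summing over orthonormal bases of these spaces gives
$$\sum_{t\ge1}\sum_{i,j\in G}X_{ij}\|P_tu_{ij}\|^2\le12\sigma^2\sum_{t\ge1}\operatorname{rank}P_t\le12\sigma^2\sum_r\nu_r .\tag{2}$$

Take $i\in G_r$ and $j\in G_s$ with $r\ne s$, and let $D=\|\mu_r-\mu_s\|$. The vector $u_{ij}$ is within $2(\rho_i+\rho_j)\le D/2$ of $\mu_r-\mu_s$. So $\|P_tu_{ij}\|\ge D/2$ for all $t\le\min(\nu_r,\nu_s)$, and $\sum_t\|P_tu_{ij}\|^2\ge c^2\sigma^2/4$.

By (2), such pairs have total weight at most $48\sum_r\nu_r/c^2$. Pairs with an endpoint outside $G$ have total weight at most $2|I\setminus G|$. Apply Lemma 4, and count all points outside $G$ as errors. ∎

Theorem 1 is the case $B=A$, $F=E$, $\rho=0$, $G_r=T_r$ and $\nu_r=n_r$.

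Call a nonempty set $U$ on device $z$ *$\eta$-accurate for $r$* if $|U\triangle T^z_r|\le\eta|U\cap T_r^z|$. Its *core* is then $U\cap T^z_r$. For $\eta<1$, a set is accurate for at most one $r$.

**Lemma 6.** *Let $0<\eta\le1/64$.*

*(a) Assume active separation $c\sqrt{m_0}$. Every part $U$ reported by Pop-FED has $\|\Sigma(U)\|\le12\sigma^2$. All but $O((n/c^2+o)/\eta)$ points lie in cores of $\eta$-accurate reports.*

*(b) If a set $U$ is $\eta$-accurate for $r$ and $\|\Sigma(U)\|\le12\sigma^2$, then*
$$\|\mu(U)-\mu_r\|\le1.45\,\frac{\sigma}{\sqrt{|U|}}\qquad\text{and}\qquad\frac{\sigma}{\sqrt{|U|}}\le1.01\sqrt{m_0}\,\delta_r .$$

*Proof.* (a) Two rows of $X$ in one output part are at distance at most $2/3$, so they overlap by at least $1/3$. Lemma 2 bounds $\Sigma(U)$.

For two clusters present on device $z$, we have $\|\mu_r-\mu_s\|\ge c\sigma(1/\sqrt{n^z_r}+1/\sqrt{n_s^z})$. Apply Lemma 5 with $G_r=T^z_r$ and $\nu_r=n^z_r$. The local error is $O(n^z/c^2+o^z)$, where $o^z$ counts the extra points on the device.

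Keeping only the $k'$ largest parts at most doubles this error. Indeed, each discarded matched part can be charged to a distinct retained unmatched part. That part is at least as large, and all its points are already errors.

Let $e_z$ be the resulting error, and fix an optimal matching. The sum of $|U\triangle T_r^z|$ over matched pairs is at most $2e_z$. So the matched pairs that are not $\eta$-accurate have total overlap at most $2e_z/\eta$. Summing over $z$ proves (a).

(b) Let $S$ be the core. Then $|U\setminus S|\le\eta|S|$, and both $|U|$ and $n_r^z$ are at most $(1+\eta)|S|$. By Lemma 1(a,b),
$$\|\mu(U)-\mu_r\|\le\big(\sqrt{12\eta}+\sqrt{1+\eta}\big)\sigma/\sqrt{|U|}\le1.45\,\sigma/\sqrt{|U|}.$$
The second bound follows from $|U|\ge|S|\ge n_r/((1+\eta)m_0)$. ∎

*Proof of Theorem 2.* Let $\mathcal G_r$ be the set of reports that are $\frac1{64}$-accurate for $r$. Let $Q$ be the number of points outside all their cores. By Lemma 6(a), $Q=O(n/c^2+o)$. The remaining reports have total weight at most $Q$. We check the hypotheses of Lemma 3, using $1.5$ in place of $1.45$ to allow for rounding.

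If $V$ is the largest report in a nonempty $\mathcal G_r$, then each $U\in\mathcal G_r$ satisfies
$$\|\mu(U)-\mu(V)\|\le1.5\sigma\big(|U|^{-1/2}+|V|^{-1/2}\big)\le3\sigma/\sqrt{|U|}.$$
So $\mathcal G_r\subseteq N(V)$. Next, suppose some $N(V)$ contained $U\in\mathcal G_r$ and $U'\in\mathcal G_s$ with $r\ne s$. Then
$$\|\mu_r-\mu_s\|\le4.5\sigma\big(|U|^{-1/2}+|U'|^{-1/2}\big)<5\sqrt{m_0}(\delta_r+\delta_s),$$
which contradicts separation.

By Lemma 3, the server's groups misclassify at most $2Q$ points. Keeping the $k$ heaviest at most doubles this, as in Lemma 6. ∎

### A.2 Unknown Noise Level and Exact Recovery

We prove Theorem 3. The initialization, and the alternation between center error and label error, follow Kumar and Kannan (2010) and Awasthi and Sheffet (2012).

Fix a device. Write $q=k^z$, $\nu_r=n^z_r$ and $a_r=\sigma/\sqrt{\nu_r}$. The clusters on this device satisfy $\|\mu_r-\mu_s\|\ge c\sqrt q(a_r+a_s)$.

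**Lemma 7.** *The set $S=\mathrm{TRIM}(U,\epsilon)$ has $|U\setminus S|\le6\epsilon|U|$. If $U$ is $\epsilon$-accurate for $r$ and $\epsilon\le2^{-14}$, then $S$ is $8\epsilon$-accurate for $r$, and*
$$\|\Sigma(S)\|\le12\sigma_z^2,\qquad\|\mu(S)-\mu(T_r^z)\|\le13\sqrt\epsilon\,\sigma_z/\sqrt{\nu_r}.$$

*Proof.* The row sums of $W$ are at most $1$, and their total deficit is at most $2\epsilon|U|$. Each discarded row has deficit above $1/3$, which proves the first claim.

Let $K$ be the core of $U$. The matrix equal to $1/|U|$ on $K\times K$ and zero elsewhere is feasible, since $|K|\ge(1-\epsilon)|U|$. Its value is at most $2\|\Sigma(K)\|\le2\sigma_z^2$. Any two retained rows overlap by at least $\frac23+\frac23-1=\frac13$. Lemma 2 now bounds $\Sigma(S)$.

At most $6.01\epsilon|K|$ points are discarded. So $|S\triangle T_r^z|\le7.01\epsilon|K|$ and $|S\cap T^z_r|\ge0.99|K|$, which gives the accuracy. Finally, apply Lemma 1(b) to $S\cap T^z_r$ inside $S$ and inside $T^z_r$:
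$$\|\mu(S)-\mu(T_r^z)\|\le\sqrt{8\epsilon}\,\big(\sqrt{12(1+8\epsilon)}+1\big)\sigma_z/\sqrt{\nu_r}\le13\sqrt\epsilon\,\sigma_z/\sqrt{\nu_r}.\qquad∎$$

**Lemma 8.** *The centers can be indexed so that $|U_r\triangle T_r^z|\le16\nu_r/c^2$ in every iteration.*

*Proof.* We show that the centers $\theta_r$ always satisfy
$$\|\theta_r-\mu_r\|\le12\sqrt q\,a_r.\tag{3}$$

Let $\tilde C$ be the rows of $C$ on this device, and $\hat A$ the projected data. Since $\tilde C$ has rank at most $q$, the matrix $\hat A-\tilde C$ has norm at most $2\sigma$ and rank at most $2q$. Thus $\|\hat A-\tilde C\|_F^2\le8q\sigma^2$, and the approximate $k$-means solution has cost at most $80q\sigma^2$. Its matrix of centers is within $(\sqrt8+\sqrt{80})\sqrt q\,\sigma<12\sqrt q\,\sigma$ of $\tilde C$ in Frobenius norm. Averaging over $T^z_r$ gives a center satisfying (3). By separation, these centers are distinct.

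Assume (3), and let $P$ project onto the span of the centers. Suppose $i\in T^z_r$ is assigned to $s\ne r$, and put $D_i=\|\mu_r-\mu_s\|$. The two center errors sum to at most $D_i/8$. Therefore
$$\|PA_i-\theta_r\|\ge\tfrac12\|\theta_r-\theta_s\|\ge\tfrac7{16}D_i,\qquad\text{and so}\qquad\|PE_i\|\ge D_i/4 .$$
Summing over misassigned points gives $\sum D_i^2\le16q\sigma^2$. Each $i\in U_r\triangle T_r^z$ has $D_i\ge c\sqrt q\,a_r$. Hence
$$|U_r\triangle T_r^z|\le16\nu_r/c^2,\qquad\sum_{i\in U_r\setminus T_r^z}D_i\le16\sqrt q\,a_r\nu_r/c .$$
Lemma 7 gives $|S_r|\ge\nu_r/2$. Averaging $A_i-\mu_r=E_i+(C_i-\mu_r)$ over $S_r$ yields $\|\mu(S_r)-\mu_r\|\le\sqrt2a_r+32\sqrt q\,a_r/c$. So (3) persists. ∎

**Lemma 9.** *Under the local proximity condition, the final sets are $U_r=T^z_r$.*

*Proof.* If $\sigma_z=0$, each piece consists of identical points. With consistent tie-breaking they are assigned together, so Lemma 8 suffices.

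Otherwise we show by induction that every $U_r$ is $\epsilon_t$-accurate in iteration $t$. This proves the lemma, since $\epsilon_tn^z<1$ in the last iteration. The case $t=0$ follows from Lemma 8.

Write $\bar\mu_r=\mu(T^z_r)$. By Lemma 7, the centers after iteration $t$ are $\theta_r=\bar\mu_r+\zeta_r$, with $\|\zeta_r\|\le\gamma\sigma_z/\sqrt{\nu_r}$ and $\gamma=13\sqrt{\epsilon_t}\le1/8$. Fix $r\neq s$ and put
$$h=\sigma_z\big(\nu_r^{-1/2}+\nu_s^{-1/2}\big),\qquad D=\|\bar\mu_r-\bar\mu_s\|.$$
Lemma 1(a,c) gives $D\ge\frac c2\sqrt q\,h$.

For $i\in T^z_r$, proximity implies $\|A_i-\bar\mu_s\|^2-\|A_i-\bar\mu_r\|^2\ge hD$. Expanding the squares,
$$\|A_i-\theta_s\|^2-\|A_i-\theta_r\|^2\ge hD-2\gamma hD-\gamma^2h^2-2\langle A_i-\bar\mu_r,\zeta_s-\zeta_r\rangle .$$
So $i$ can be assigned to $s$ only if $\langle A_i-\bar\mu_r,\zeta_s-\zeta_r\rangle\ge hD/4$. The squares of these inner products sum to at most $\sigma_z^2\gamma^2h^2$. The number of such points is therefore at most
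$$\frac{16\gamma^2\sigma_z^2}{D^2}\le\frac{64\gamma^2\min(\nu_r,\nu_s)}{c^2q}.$$
Fewer than $2q$ ordered pairs involve $r$. The next assignment thus has $|U_r\triangle T^z_r|\le128\gamma^2\nu_r/c^2\le\epsilon_t\nu_r/4$, and is $\epsilon_{t+1}$-accurate. ∎

*Proof of Theorem 3.* By Lemmas 8, 7 and 1(c), every report satisfies the hypotheses of Lemma 6(b). Reports from the same cluster therefore have $\operatorname{dist}\le1.45\sigma$. Reports from different clusters have $\operatorname{dist}\ge(5/1.01-1.45)\sigma>3\sigma$.

Farthest-first traversal thus selects one report from each cluster, and every report is labelled correctly. Summing Lemma 8 over devices gives the first conclusion. Lemma 9 gives the second. ∎

### A.3 Constant Inactive Separation

*Proof of Theorem 4.* Let $\tau=\beta/(5\sqrt{m_0})\le1$. The server replaces each report $U$ by $|U|$ copies of $B_i=\mu(U)$, each with radius $\rho_i=\tau\sigma/\sqrt{|U|}$. It runs POPULAR$(B,\sigma,\rho)$ and gives each report the most frequent label among its copies. It then keeps the $k$ heaviest labels.

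For the analysis, identify the copies with the points of $U$. Let $\eta=\tau^2/64$, and let $G_r$ be the union of the cores of the reports that are $\eta$-accurate for $r$. By Lemma 6(a), only $Q=O(n/(c^2\tau^2))$ points lie outside $\bigcup_rG_r$.

For $i$ in the core of such a report $U$, let $F_i$ be the average of the rows of $E$ over $U$. Averaging within disjoint sets is a projection, so $\|F\|\le\sigma$.

The vector $B_i-\mu_r-F_i$ is the average of $C$ over $U$ minus its average over the core. On $U$, the centered matrix of $C=A-E$ has norm at most $(\sqrt{12}+1)\sigma$. So Lemma 1(b), applied to $C$, gives
$$\|B_i-\mu_r-F_i\|\le(\sqrt{12}+1)\sigma\sqrt{\eta/|U|}\le\rho_i .$$
Lemma 6(b) gives $4\rho_i\le\beta\delta_r$. All pairs of means are at least $\beta(\delta_r+\delta_s)$ apart. Lemma 5 therefore applies with $\nu_r=n_r$ and with $\beta$ in place of $c$. The partition of the copies has error $O(n/\beta^2+Q)$.

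If an accurate report $U$ receives a wrong label, at least $(\frac12-\eta)|U|\ge|U|/3$ points of its core were already errors. The last two server steps thus preserve the bound $O(n/\beta^2+Q)$. ∎

### A.4 Lower Bounds

*Proof of Theorem 5.* In each case we give one data set with two valid targets $\mathcal T,\mathcal T'$ that present the same input to the algorithm.

A *star* has $q$ *leaves*, located at the basis vectors $e_1,\dots,e_q$, and one *hub point* for each leaf. In an *intact* star, each leaf is a cluster and the hub points form one more cluster. In a *dissolved* star, each hub point joins its leaf.

**(a), regime (A).** Let $q=(k'-2)m_0$. Each leaf has $q$ points, and its hub point is also at $e_\ell$. Each of $m_0$ devices holds $k'-2$ leaves with their hub points. Each device also holds $M$ points at each of the two locations $p\pm e_0/\sqrt{2Mm_0}$, where $p$ is far away and $e_0$ is a further basis vector. Choose $M$ so that this *heavy group* has at least $4n/5$ points.

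In $\mathcal T$, the star is intact and the heavy group is one cluster. In $\mathcal T'$, the star is dissolved and the heavy group is split by location. Both targets have $k=q+2$ and $k^z=k'$, and both satisfy the bound on piece sizes.

For $\mathcal T$ we have $\|A-C\|=1$. Means within the star are at least $\sqrt{1-1/q}$ apart, and their clusters have $\delta_r=q^{-1/2}$. The separation is thus at least $\frac12\sqrt{q-1}\ge\frac14\sqrt{k'm_0}$. For $\mathcal T'$ we have $A=C$, so any separation holds at a small enough noise level.

Consider any output, and its part matched to the heavy group under $\mathcal T$. Under $\mathcal T'$, this part is matched to at most one half of that group. Each point of the other half is an error for $\mathcal T$ or for $\mathcal T'$. The two errors therefore sum to at least $2n/5$.

**(a), regime (I).** Let $q=m_0$, and give each leaf $m_0-1$ points. Put each leaf, each hub point and each half of the heavy group on its own device. Define $\mathcal T$ and $\mathcal T'$ as before. No pair is active, and the bound on piece sizes holds for both targets. The separation of $\mathcal T$ is at least $(m_0-1)/(2\sqrt{m_0})\ge\frac14\sqrt{m_0}$. The rest is unchanged.

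**(b).** Omit the heavy group and take two distant stars in orthogonal subspaces. In $\mathcal T$ only the first is intact, and in $\mathcal T'$ only the second. By symmetry the two targets share $k$ and $\sigma$. No output equals both, so it remains to check the hypotheses.

In regime (I), use the star just described, with $\sigma=1$. Every $k^z$ is $1$, so proximity is vacuous.

In regime (A), let $t=\lfloor(k'-1)/2\rfloor\ge20$ and $q=tm_0$. Each leaf has $q$ points, and its hub point is now at $e_\ell/4$. Each of $m_0$ devices holds $t$ leaves of each star with their hub points, so $k^z=2t+1$ for both targets.

The noise has norm $1/4$ on the intact star and less than $3/4$ on the dissolved star, so we take $\sigma=3/4$. All clusters have at least $q$ points, and all means are at least $3/4$ apart. The separation is at least $\frac12\sqrt q\ge\frac14\sqrt{k'm_0}$.

Proximity asks for a margin of at most $\frac34\cdot2/\sqrt{20}<0.34$. A hub point of the dissolved star has margin $\sqrt2/4>0.35$ against each other leaf of that star. Every other point is within $1/4$ of its own local mean and at least $3/4$ from the others, so its margin is at least $1/2$. ∎

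In the last instance, $n=2q(q+1)$. Each of the $2q$ leaf clusters of $\mathcal T'$ shares at most $q$ points with any cluster of $\mathcal T$, and its hub cluster shares at most one. So $\operatorname{err}(\mathcal T,\mathcal T')\ge2q-1$. Taking $m_0=1$ and $c=\frac12\sqrt q$ shows that $\Omega(n/c^2)$ errors are unavoidable in Theorems 1 and 2.

*Proof of Theorem 6.* We define a random instance on $m_0$ devices with $N$ points each, so $n=d$. Draw a standard Gaussian vector $v\in\mathbb R^d$. Independently for each $z$, draw a standard Gaussian matrix $G^z\in\mathbb R^{N\times d}$ and a uniform balanced sign vector $\xi^z\in\{\pm1\}^N$. With $u=\xi^z/\sqrt N$, set
$$A^z=uv^\top+(I-uu^\top)G^z .$$
The signs are the target labels. The matrix $A^z$ is standard Gaussian and independent of $\xi^z$, and $v=(A^z)^\top u$.

**Separation.** The two means differ by exactly $2v/\sqrt N$. By the projection argument of Lemma 1(c), $\|A-C\|$ is at most the norm of the $d\times d$ matrix formed by stacking the $G^z$. For large $N$, with probability at least $0.99$, this norm is at most $\sigma:=3\sqrt d$ and $0.9\sqrt d\le\|v\|\le2\sqrt d$. On this event $\delta_1=\delta_2=3\sqrt2$, and the separation is at least $1.8\sqrt{m_0}/(6\sqrt2)\ge\frac15\sqrt{m_0}$.

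**Information.** Fix the randomness of the protocol, and let $M_z$ be the upload of device $z$. A Hadamard matrix provides $N-1$ orthogonal balanced sign vectors $h_j$. Let $\pi$ be an independent uniform permutation of the coordinates, and put $v_j=(A^z)^\top\pi h_j/\sqrt N$.

Each pair $(M_z,v_j)$ is distributed as $(M_z,v)$. The $v_j$ are independent given $\pi$, and $M_z$ is independent of $\pi$. So, with mutual information measured in bits,
$$(N-1)\,I(M_z;v)\le\sum_jI(M_z;v_j\mid\pi)\le b .$$
Let $M_{-z}$ denote the other uploads. The devices are independent given $v$, and $\xi^z$ is independent of $A^z$. Hence
$$I(\xi^z;A^z,M_{-z})=I(\xi^z;M_{-z}\mid A^z)\le I(v;M_{-z})\le\frac{m_0b}{N-1}\le\frac N{50}.$$

**Error.** The labels on device $z$ are a function of $(A^z,M_{-z})$. Suppose they have local error at most $N/4$. Then some output part of size at least $N/4$ differs from $\{i:\xi^z_i=1\}$ in at most $N/4$ points. There are at most four parts of that size, and a Hamming ball of radius $N/4$ has at most $2^{0.82N}$ elements. If $\xi^z$ were independent of the output, this event would have probability at most
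$$4\cdot2^{0.82N}\Big/\binom N{N/2}\le2^{-N/6}.$$
By Fano's inequality, its actual probability is at most $(N/50+1)/(N/6)\le0.13$.

The global error is at least the sum of the local errors, so its expectation is at least $0.217n$. This remains true after averaging over the protocol's randomness. Instances outside the separation event contribute at most $0.01n$. Some instance within it therefore has expected error at least $n/5$. ∎

### A.5 Mixtures of Gaussians

*Proof of Corollary 7.* For unit vectors $x,y$, the variable $x^\top(A-\mathbb EA)y$ is a centered Gaussian with variance at most $\sigma_{\max}^2$. Take $\frac14$-nets of the two spheres, of sizes at most $9^n$ and $9^d$. The norm $\|A-\mathbb EA\|$ is at most twice the maximum over the nets. It therefore exceeds $\sigma=8\sigma_{\max}\sqrt n$ with probability at most $81^ne^{-8n}\le e^{-n}$.

Otherwise, the arguments of Lemma 1 give $\|A-C\|\le\sigma$ and $\|\mu_r-\mu^*_r\|\le\delta_r=8\sigma_{\max}/\sqrt{w_r}$. The instance is then $(c\sqrt{m_0},5\sqrt{m_0})$-separated, and Theorem 2 applies. ∎
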